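\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\w}{\mathbf{w}}
\newcommand{\hw}{\widehat{\mathbf{w}}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\FO}{\mathcal{F}_{\rm OE}}
\newcommand{\JI}{J_{\rm I}}
\newcommand{\JO}{J_{\rm OE}}
\newcommand{\DA}{D_{X_{\rm A}}}
\newcommand{\hDA}{\widehat{D}_{X_{\rm A}}}
\newcommand{\DO}{D_{X_{\rm O}}}
\newcommand{\Wc}{{\rm W}_c}
\newcommand{\E}{\mathbb{E}}

\title{A Short Proof of Risk Estimation for\\ Distributional-Augmented OOD Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
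\maketitle

\begin{abstract}
An out-of-distribution (OOD) detector trained with auxiliary outliers is later tested on outliers from another distribution. \citet{wang2023} address this mismatch by training against a Wasserstein ball, and their main theorem bounds the resulting risk on real OOD data. We give a short proof of this guarantee and of the excess risk bound behind it. The usual arguments have to confine the multiplier of the dual problem. We use instead that the dual surrogate is monotone in the multiplier, so that a single inequality covers all multipliers. The proof treats all radii simultaneously, allows unbounded feature spaces, and imports only symmetrization and the inequalities of Dudley and McDiarmid. It also corrects one coefficient. For losses bounded by $M$ and radius $\rho$, the original statement multiplies an entropy integral by $M^{3/2}/\rho$. We show that this is false, with numerical constants, when $\rho/\sqrt M$ is large. We prove the theorem with the coefficient $M$, which is optimal in order at every radius and gives the original statement in every range of $(M,\rho)$ where that statement is true.
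\end{abstract}

\section{Introduction}

A deployed classifier receives inputs that belong to none of its in-distribution (ID) classes, and \emph{OOD detection} asks it to flag them. Outlier exposure \citep{hendrycks2019} teaches this behavior from a sample of auxiliary outliers. Since the outliers met after deployment need not resemble that sample, \citet{wang2023} introduced \emph{Distributional-Augmented OOD Learning} (DAL), which minimizes the worst OOD loss over a Wasserstein ball of radius $\rho$ around it.

The main guarantee for DAL is their Theorem~3 (Risk Estimation). It bounds the real detection risk by the best worst-case risk, plus a charge for the part of the distribution shift exceeding $\rho$, plus a sampling error. Its proof goes through their Theorem~2 and seven lemmas. It also imports the strong duality theorem of \citet{blanchet2019}, Kantorovich--Rubinstein duality, and a robust generalization theorem of \citet{sinha2018}.

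The difficulty is that the dual problem contains a multiplier $\gamma\in[0,\infty)$ whose best value depends on the data. That proof, like the more direct ones of \citet{lee2018} and \citet{birrell2026} for bounded costs, needs a quantitative bound on the relevant values of $\gamma$. We show that the size of $\gamma$ is irrelevant. Our contributions are as follows.
\begin{itemize}
\item We cover the dual surrogates for all $\gamma\ge0$ by sorting them according to their means (Lemma~\ref{lem:cover}). The argument takes a few lines and involves no radius, diameter or Lipschitz constant.
\item We deduce both guarantees for DAL (Theorems~\ref{thm:excess} and~\ref{thm:risk}) from one textbook deviation bound. The duality formula is proved along the way, so no result on optimal transport or robust learning is assumed.
\item We show that our OOD complexity coefficient is optimal in order at each radius (Proposition~\ref{prop:lower}). Hence the coefficient in the original statement must be corrected for large radii, and it follows from ours otherwise (Corollary~\ref{cor:printed}).
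\end{itemize}
Appendix~\ref{app:related} discusses earlier work and the ideas we borrow, and Appendix~\ref{app:notation} lists the notation.

\section{Outlier Exposure}\label{sec:setup}

We work in the setting of \citet{wang2023}. The feature space $\X$ is separable and metrizable, for instance a Polish space or any subset of $\mathbb R^d$. Distributions and losses are Borel, and $Ph$ stands for $\int h\,{\rm d}P$. The learner has $n$ i.i.d.\ labeled points from the ID distribution $D_{X_{\rm I}Y_{\rm I}}$ and $m$ i.i.d.\ points from the auxiliary OOD distribution $\DA$, with empirical measures $\widehat D_{X_{\rm I}Y_{\rm I}}$ and $\hDA$. No data come from the real OOD distribution $\DO$.

\textbf{Model and Risks.} Each parameter $\w\in\mathcal W$ gives a predictor $\mathbf f_\w$, an ID loss $\ell_\w=\ell(\mathbf f_\w;\cdot,\cdot)$ with values in $[0,M_\ell]$, and an OOD loss $h_\w=\ell_{\rm OE}(\mathbf f_\w;\cdot)$ with values in $[0,M]$. For a weight $\alpha>0$, put
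\[
R_{\rm I}(\w)=D_{X_{\rm I}Y_{\rm I}}\ell_\w,\qquad
\widehat R_{\rm I}(\w)=\widehat D_{X_{\rm I}Y_{\rm I}}\ell_\w,\qquad
R_D(\w)=R_{\rm I}(\w)+\alpha\,\DO h_\w .
\]
The goal is to make the \emph{detection risk} $R_D$ small.

\textbf{Model Complexity.} Let $\N(\mathcal G,u,\|\cdot\|)$ be the least number of closed balls of radius $u$ that cover $\mathcal G$, and let $L^\infty$ denote the supremum norm. The classes $\mathcal F=\{\ell_\w:\w\in\mathcal W\}$ and $\FO=\{h_\w:\w\in\mathcal W\}$ have entropy integrals
\[
\JI=\int_0^1\sqrt{\log\N(\mathcal F,M_\ell u,L^\infty)}\,{\rm d}u,\qquad
\JO=\int_0^1\sqrt{\log\N(\FO,Mu,L^\infty)}\,{\rm d}u .
\]
We take both to be finite, as the bounds below are otherwise trivial.

\section{Motivation}\label{sec:motivation}

\textbf{Distribution Discrepancy.} Throughout, $c$ is a continuous metric on $\X$. It need not be bounded, and no moment condition is imposed.

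\begin{definition}[Worst-Case Risk and Surrogate]
Let $\Wc(Q,P)$ be the infimum of $\pi c$ over all couplings $\pi$ of $Q$ and $P$. For a Borel function $h:\X\to[0,M]$ and $\rho,\gamma\ge0$, set
\[
U_\rho(P,h)=\sup_{Q:\,\Wc(Q,P)\le\rho}Qh,\qquad
h^\gamma(x)=\sup_{z\in\X}\{h(z)-\gamma c(z,x)\}.
\]
\end{definition}

The surrogate $h^\gamma$ is a supremum of continuous functions, so it is Borel. Directly from the definition,
\begin{equation}\label{eq:basic}
0\le h\le h^\gamma\le M,\qquad
\|h^\gamma-g^\gamma\|_\infty\le\|h-g\|_\infty,\qquad
h^\gamma\ge h^{\gamma'}\ \text{ if }\gamma\le\gamma'.
\end{equation}
Duality reduces the estimation of worst-case risks to the estimation of ordinary means over the class
\[
\Phi=\{h^\gamma:\ h\in\FO,\ \gamma\ge0\}.
\]

\textbf{Covering the Surrogates.} One might try to cover $\Phi$ in $L^\infty$, but this can fail for a single Lipschitz loss. On the real line, $h(x)=\max\{1-|x|,0\}$ has $h^\gamma(x)=\max\{1-\gamma|x|,0\}$ for $\gamma\le1$, and the choices $\gamma=2^{-j}$ give infinitely many functions at mutual distance at least $1/2$. In mean square the obstacle disappears, because two ordered bounded functions with close means are close.

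\begin{lemma}\label{lem:cover}
For every distribution $Q$ on $\X$ and every $u>0$,
\[
\N(\Phi,3Mu,L^2(Q))\le(1+u^{-2})\,\N(\FO,Mu,L^\infty).
\]
\end{lemma}

Thus the whole half-line of multipliers adds only a numerical constant to the entropy integral.

\section{Learning Framework}

DAL returns a minimizer $\hw$ of the first of the two risks
\[
\widehat R_D(\w;\rho)=\widehat R_{\rm I}(\w)+\alpha\,U_\rho(\hDA,h_\w),\qquad
R_D(\w;\rho)=R_{\rm I}(\w)+\alpha\,U_\rho(\DA,h_\w).
\]
The second is its population version. Both are linked to $\Phi$ by a known formula \citep{blanchet2019,gao2023}, which we prove following \citet{zhang2025}.

\begin{theorem}[Duality]\label{thm:dual}
For every distribution $P$, every Borel $h:\X\to[0,M]$ and every $\rho>0$,
\[
U_\rho(P,h)=\inf_{\gamma\ge0}\{\gamma\rho+Ph^\gamma\}.
\]
\end{theorem}

\subsection{Theoretical Supports}

The next two theorems carry the same numbers as their counterparts in \citet{wang2023}. The proofs are in Appendix~\ref{app:proofs}. We write the sampling error as
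\begin{equation}\label{eq:eps}
\epsilon_\kappa(n,m;t)=\frac{b_0M_\ell\JI}{\sqrt n}+2M_\ell\sqrt{\frac{2t}{n}}
+\frac{\alpha\kappa\JO}{\sqrt m}+\alpha b_2M\sqrt{\frac{2t}{m}},
\end{equation}
keeping the coefficient $\kappa$ visible for the comparison in Section~\ref{sec:radius}.

\begin{theorem}[Excess Generalization Bound]\label{thm:excess}
There are numerical constants $b_0,b_1,b_2$ such that the following holds with $\kappa=b_1M$. For each $t>\log4$, there is an event of probability at least $1-4e^{-t}$ on which
\[
R_D(\hw;\rho)-\inf_{\w\in\mathcal W}R_D(\w;\rho)\le\epsilon_\kappa(n,m;t)
\]
for all $\rho>0$ and all minimizers $\hw$ of $\widehat R_D(\cdot\,;\rho)$.
\end{theorem}

\begin{theorem}[Risk Estimation]\label{thm:risk}
Suppose also that every $h_\w$ is $L_c$-Lipschitz with respect to $c$, where $L_c>0$. On the same event, for all $\rho>0$ and all minimizers $\hw$ of $\widehat R_D(\cdot\,;\rho)$,
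\[
R_D(\hw)-\inf_{\w\in\mathcal W}R_D(\w;\rho)\le
\alpha L_c\max\{\Wc(\DO,\DA)-\rho,0\}+\epsilon_\kappa(n,m;t).
\]
\end{theorem}

The event does not depend on $\rho$, so the radius may be tuned on the training data.

\subsection{Dependence on the Radius}\label{sec:radius}

\citet{wang2023} state these two inequalities with $\kappa=b_1M^{3/2}/\rho$ and uniform constants $b_0,b_1,b_2$. All other terms and the confidence level are as above. We call this the \emph{original form}. Our bound is stronger for $\rho<\sqrt M$, and it stays bounded as $\rho\to0$.

\begin{corollary}[Original Form]\label{cor:printed}
On the event of Theorem~\ref{thm:excess}, the original form of both theorems holds
\begin{enumerate}
\item[(a)] for all $\rho\le K\sqrt M$, with $Kb_1$ in place of $b_1$, for any $K>0$;
\item[(b)] for all $\rho>0$, with $b_1\Delta/\sqrt M$ in place of $b_1$, if $c\le\Delta$ for some $\Delta\in(0,\infty)$;
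\item[(c)] for all $\rho>0$ and on any $\X$, with $b_2+b_1\JO$ in place of $b_2$.
\end{enumerate}
\end{corollary}

If ``uniform'' only means independent of $n,m,t,\rho$ and the distributions, part~(c) is the full original statement. If it means numerical, the original statement is false, and the restriction in part~(a) is necessary.

\begin{proposition}[Optimality of the Coefficient]\label{prop:lower}
Fix any $M,\rho,b_0,b_2>0$ and $0\le\kappa\le M/5$. There is a problem on $\X=\mathbb R$ with $c(x,z)=|x-z|$, satisfying all the hypotheses above, in which the inequalities of Theorems~\ref{thm:excess} and~\ref{thm:risk} with this $\kappa$ and $t=2$ both fail with probability one.
\end{proposition}

Indeed, suppose that the original form holds, with a numerical constant $b_1'$ in place of $b_1$, for all problems whose pair $(M,\rho)$ lies in some set. Proposition~\ref{prop:lower} forces $\rho<5b_1'\sqrt M$ on that set, so Corollary~\ref{cor:printed}(a) covers it with $K=5b_1'$.

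\section{Conclusion}

The guarantees for DAL follow from ordinary uniform convergence, because the surrogates of each loss form a bounded monotone family. This observation removes the need to control the dual multiplier. It also gives a sampling error that is free of the radius, which then affects the bound only through the worst-case benchmark and the uncovered part of the distribution shift.

\appendix

\section{Related Works}\label{app:related}

\textbf{Generalization over Wasserstein Balls.} The plan of dualizing and then applying Dudley's inequality to the surrogates is due to \citet{lee2018} and \citet{sinha2018}. Lee and Raginsky work on a bounded space, bound the optimal multiplier, and cover the resulting interval. For the Wasserstein-1 distance this produces a term of order $L_c\operatorname{diam}(\X)/\sqrt m$. Their observation that multipliers above $L_c$ are superfluous appears in our proof of Theorem~\ref{thm:risk}, though not in our sampling analysis. \citet{birrell2026} reduce the problem to the deviation over all multipliers, as we do, for a wider family of costs. They then cover the surrogates in $L^\infty$. This takes an estimate for the limit $\gamma\to\infty$ and a grid below a cutoff, and it assumes Lipschitz losses and a bound on the finite values of the cost. By the example in Section~\ref{sec:motivation}, such a cover need not exist in our setting. \citet{le2025} obtain exact upper bounds on the true risk on compact spaces through a lower bound on the multiplier.

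\textbf{Monotone Families.} Slicing an ordered family according to its mean is the classical device behind the Glivenko--Cantelli theorem \citep[see][]{vdvw1996}. In robust optimization, the nearest argument that we know is that of \citet{luong2026}. In a contextual bandit problem, they control a supremum over an interval of multipliers by the layer-cake formula and the Dvoretzky--Kiefer--Wolfowitz inequality. Lemma~\ref{lem:cover} applies the classical device to each member of a net of losses, so that one chaining bound handles the loss and the multiplier together.

\textbf{Duality.} Deriving Theorem~\ref{thm:dual} from concavity in the radius is the idea of \citet{zhang2025}. Our proof specializes theirs to bounded losses and continuous costs, where a dense sequence takes the place of a measurable selection theorem.

\section{Notations}\label{app:notation}

\begin{center}
\begin{tabular}{ll}
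\toprule
Notation & Description\\
\midrule
$\DA,\ \hDA,\ \DO$ & auxiliary, empirical auxiliary, and real OOD distributions\\
$\ell_\w,\ h_\w$ & ID and OOD losses, bounded by $M_\ell$ and $M$\\
$\mathcal F,\ \FO$ and $\JI,\ \JO$ & the two loss classes and their entropy integrals\\
$h^\gamma,\ \Phi$ & surrogate with multiplier $\gamma$, and the class of all surrogates\\
$U_\rho(P,h)$ & worst-case mean of $h$ within distance $\rho$ of $P$\\
$R_D(\w)$ & detection risk on real OOD data\\
$R_D(\w;\rho),\ \widehat R_D(\w;\rho)$ & population and empirical DAL risks\\
\bottomrule
\end{tabular}
\end{center}
In \citet{wang2023}, our $M$ is $M_{\ell_{\rm OE}}$ and our $h_\w^\gamma$ is $\phi_\gamma(\w;\cdot)$.

\section{Proofs of Theorems}\label{app:proofs}

Sections~\ref{pf:cover}--\ref{pf:risk}, with the textbook bound in Appendix~\ref{app:lemmas}, form the complete proof of Theorem~\ref{thm:risk}. The last two subsections serve only the comparison with the original form.

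\subsection{Proof of Lemma~\ref{lem:cover}}\label{pf:cover}

\begin{proof}
Take a minimal cover of $\FO$ by $L^\infty$ balls of radius $Mu$, and choose one $g\in\FO$ in each ball. By \eqref{eq:basic}, every $h^\gamma\in\Phi$ is uniformly within $2Mu$ of $g^\gamma$ for one of the chosen $g$.

For each chosen $g$, give $\gamma\ge0$ the label $\lfloor Qg^\gamma/(Mu^2)\rfloor$. There are at most $1+u^{-2}$ labels. If $\gamma\le\gamma'$ share a label, then $0\le g^\gamma-g^{\gamma'}\le M$, and so
\[
Q\big[(g^\gamma-g^{\gamma'})^2\big]\le M\,(Qg^\gamma-Qg^{\gamma'})\le M^2u^2 .
\]
Keeping one function $g^\gamma$ for each $g$ and each label that occurs gives a cover of radius $3Mu$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:dual}}

\begin{proof}
Integrating $h(z)\le h^\gamma(x)+\gamma c(z,x)$ against couplings gives
\begin{equation}\label{eq:weak}
Qh\le Ph^\gamma+\gamma\,\Wc(Q,P)\qquad\text{whenever }\Wc(Q,P)<\infty,
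\end{equation}
which proves ``$\le$''.

For ``$\ge$'', let $V(r)=U_r(P,h)$. This function is bounded and nondecreasing on $[0,\infty)$. It is concave, because mixing couplings shows that $\Wc(\cdot,P)$ is convex. Hence it has a supporting line at $\rho$ with some slope $s\ge0$, that is, $V(r)-sr\le V(\rho)-s\rho$ for all $r\ge0$.

Fix $\eta>0$ and put $\gamma=s+\eta$. The graph of $h$ lies in the separable metrizable space $\X\times\mathbb R$, so it contains a dense sequence $(z_j,h(z_j))$. Since $c$ is continuous, the supremum defining $h^\gamma(x)$ may be taken over the $z_j$. Let $\tau(x)$ be the first $z_j$ with $h(z_j)-\gamma c(z_j,x)>h^\gamma(x)-\eta$. This is a Borel map. For $X\sim P$, the cost $r=\E\,c(\tau(X),X)$ is at most $(M+\eta)/\gamma<\infty$, and the law of $\tau(X)$ is within distance $r$ of $P$. Therefore
\[
Ph^\gamma-\eta\le\E\,h(\tau(X))-\gamma r\le V(r)-sr\le V(\rho)-s\rho .
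\]
Thus $\gamma\rho+Ph^\gamma\le V(\rho)+\eta(1+\rho)$. Let $\eta\to0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:excess}}

\begin{proof}
We apply Lemma~\ref{lem:ulln} to $\mathcal F$ with $B=M_\ell$ and to $\Phi$ with $B=M$. Clearly $I(\mathcal F)\le\JI$. By Lemma~\ref{lem:cover},
\[
I(\Phi)\le\int_0^1\sqrt{\log\N(\FO,Mu/3,L^\infty)}\,{\rm d}u+\int_0^1\sqrt{\log(10/u^2)}\,{\rm d}u\le3\JO+3,
\]
since Jensen's inequality bounds the last integral by $\sqrt{2+\log10}$. So, with probability at least $1-4e^{-t}$,
\begin{align*}
\sup_{\w\in\mathcal W}|R_{\rm I}(\w)-\widehat R_{\rm I}(\w)|&\le\delta_{\rm I}:=\frac{C_0M_\ell\JI}{\sqrt n}+M_\ell\sqrt{\frac t{2n}},\\
\sup_{\phi\in\Phi}|\DA\phi-\hDA\phi|&\le\delta_{\rm A}:=\frac{3C_0M(\JO+1)}{\sqrt m}+M\sqrt{\frac t{2m}} .
\end{align*}
On this event, the dual objectives in Theorem~\ref{thm:dual} for $\DA$ and $\hDA$ differ by at most $\delta_{\rm A}$ at every $\gamma$, and hence so do their infima. Consequently,
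\begin{equation}\label{eq:uniform}
|R_D(\w;\rho)-\widehat R_D(\w;\rho)|\le\delta:=\delta_{\rm I}+\alpha\delta_{\rm A}\qquad\text{for all }\w\in\mathcal W,\ \rho>0 .
\end{equation}
For any minimizer $\hw$ and any $\w$, it follows that
\[
R_D(\hw;\rho)\le\widehat R_D(\hw;\rho)+\delta\le\widehat R_D(\w;\rho)+\delta\le R_D(\w;\rho)+2\delta .
\]
As $2t>1$, we have $2\delta\le\epsilon_{b_1M}(n,m;t)$ with $b_0=2C_0$, $b_1=6C_0$ and $b_2=6C_0+1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:risk}}\label{pf:risk}

\begin{proof}
Let $h=h_{\hw}$ and $d=\Wc(\DO,\DA)$. We may assume $d<\infty$. The Lipschitz condition gives $h^\gamma=h$ for $\gamma\ge L_c$. So for every $\gamma\ge0$ we have $h^\gamma=h^{\gamma'}$ with $\gamma'=\min\{\gamma,L_c\}$, and \eqref{eq:weak} yields
\[
\DO h\le\DA h^{\gamma'}+\gamma'd\le\DA h^\gamma+\gamma\rho+L_c\max\{d-\rho,0\}.
\]
Taking the infimum over $\gamma$ and using Theorem~\ref{thm:dual}, we get $R_D(\hw)\le R_D(\hw;\rho)+\alpha L_c\max\{d-\rho,0\}$. Now apply Theorem~\ref{thm:excess}.
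\end{proof}

\subsection{Proof of Corollary~\ref{cor:printed}}

\begin{proof}
(a) If $\rho\le K\sqrt M$, then $b_1M\le Kb_1M^{3/2}/\rho$.

(b) For $\rho\le\Delta$, use (a) with $K=\Delta/\sqrt M$. For $\rho>\Delta$, both balls contain every distribution, so $U_\rho(\DA,h)=U_\rho(\hDA,h)$ for all $h$. At these radii \eqref{eq:uniform} holds with $\delta=\delta_{\rm I}$, and the proofs above give both inequalities even with $\kappa=0$.

(c) Since $2t>1$, the term $\alpha b_1M\JO/\sqrt m$ is at most $\alpha(b_1\JO)M\sqrt{2t/m}$, and it can be merged with the last term of \eqref{eq:eps}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:lower}}

\begin{proof}
Take $n=m$, $\alpha=M_\ell=1$ and zero ID loss, so that $\JI=0$. Let $\DO=\DA$ be uniform on the grid $G=\{8\rho j:1\le j\le2m\}$. For each $A\subset G$ with $|A|=m$, let $h_A$ equal $M$ on $A$ and $0$ on $G\setminus A$. Extend it linearly between adjacent grid points and by constants beyond the two ends. Let $\FO$ consist of these functions and the constant $M/4$. All of them are $L_c$-Lipschitz with $L_c=M/(8\rho)$. There are at most $4^m$ of them, so $\JO\le\sqrt{m\log4}$ and
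\[
\epsilon_\kappa(m,m;2)\le\frac{M\sqrt{\log4}}5+\frac{4+2b_2M}{\sqrt m}<\frac M4
\]
once $m$ is large, because $\sqrt{\log4}<1.2$.

The auxiliary sample occupies at most $m$ grid points, so some $A$ avoids it. By \eqref{eq:weak} with $\gamma=L_c$, this $A$ has $U_\rho(\hDA,h_A)\le L_c\rho=M/8$. The constant loss has the larger value $M/4$, so every minimizer $\hw$ selects some $h_{A'}$. Then $R_D(\hw;\rho)\ge R_D(\hw)=M/2$. On the other hand, the constant loss shows that $\inf_\w R_D(\w;\rho)\le M/4$. Both left-hand sides are thus at least $M/4$. Since $\Wc(\DO,\DA)=0$, both right-hand sides equal $\epsilon_\kappa(m,m;2)<M/4$.
\end{proof}

\section{Necessary Lemmas}\label{app:lemmas}

We need only the standard uniform deviation bound. Call a class \emph{pointwise separable} if it has a countable subclass such that each member is the pointwise limit of a sequence from that subclass. By bounded convergence, the suprema below can then be taken over a countable set.

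Both $\mathcal F$ and $\Phi$ have this property. Finite entropy integrals make $\mathcal F$ and $\FO$ separable in $L^\infty$. Also, $\gamma\mapsto h^\gamma(x)$ is nonincreasing and lower semicontinuous, hence right-continuous. By \eqref{eq:basic}, a countable dense set of losses and rational multipliers therefore suffice for $\Phi$.

\begin{lemma}[Uniform Deviation]\label{lem:ulln}
Let $\mathcal G$ be a pointwise separable class of measurable functions with values in $[0,B]$, and put
\[
I(\mathcal G)=\sup_Q\int_0^1\sqrt{\log\N(\mathcal G,Bu,L^2(Q))}\,{\rm d}u,
\]
where $Q$ ranges over finitely supported distributions. Let $\widehat P$ be the empirical measure of $k$ i.i.d.\ points $X_i\sim P$. There is a numerical constant $C_0$ such that, for each $t>0$, with probability at least $1-2e^{-t}$,
\[
\sup_{g\in\mathcal G}|Pg-\widehat Pg|\le\frac{C_0B\,I(\mathcal G)}{\sqrt k}+B\sqrt{\frac t{2k}} .
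\]
\end{lemma}

\begin{proof}
Fix a sign and let $Z=\sup_g\pm(Pg-\widehat Pg)$. Symmetrization \citep[Lemma~26.2]{ssbd2014} gives $\E Z\le2\,\E\sup_g\frac1k\sum_i\sigma_ig(X_i)$, where the $\sigma_i$ are independent uniform signs. Given the sample, the process $\frac1k\sum_i\sigma_ig(X_i)$ is centered and has sub-Gaussian increments in the norm $k^{-1/2}\|\cdot\|_{L^2(\widehat P)}$. Dudley's inequality \citep[Theorem~8.1.3]{vershynin2018} bounds its expected supremum by a numerical constant times
\[
\frac1{\sqrt k}\int_0^\infty\sqrt{\log\N(\mathcal G,v,L^2(\widehat P))}\,{\rm d}v .
\]
The integrand vanishes for $v\ge B$, so $\E Z\le C_0B\,I(\mathcal G)/\sqrt k$. Changing one $X_i$ changes $Z$ by at most $B/k$. By McDiarmid's inequality \citep[Theorem~2.9.1]{vershynin2018}, $Z$ exceeds $\E Z+B\sqrt{t/(2k)}$ with probability at most $e^{-t}$. A union bound over the two signs finishes the proof.
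\end{proof}

\section{Further Discussions}

\subsection{Comparison with the Original Proof}

\citet{wang2023} bound the multiplier (their Lemma~2), quote a robust generalization theorem (Lemma~3), and combine the two (Lemma~4). They treat the opposite deviation by a separate argument (Lemma~8). Here Lemma~\ref{lem:cover} replaces these four steps: it lets the bound already needed for the ID risk give both OOD deviations as well. Their estimate of the distribution shift uses mixtures, Kantorovich--Rubinstein duality and their Lemma~6. Here it is one application of \eqref{eq:weak}.

The coefficient $M^{3/2}/\rho$ comes from their Lemma~3, where the entropy integral is multiplied by $\gamma\sqrt M$, together with the bound $\gamma\le3M/\rho$. A change of units shows why it cannot be right in general. Multiplying $c$ and $\rho$ by the same number leaves every Wasserstein ball, and hence every risk, unchanged, yet it can make $M^{3/2}/\rho$ arbitrarily small.

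\subsection{Limitations}

Like the original theorems, ours concern exact minimizers of the DAL objective and are informative only when the $L^\infty$ entropy integrals are finite. Proposition~\ref{prop:lower} is a worst-case statement. For a particular problem the OOD sampling error may decrease with $\rho$, and it vanishes once $\rho$ exceeds the diameter of the space.

\end{document}
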